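\documentclass[10pt,twocolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\boxend}{\hfill$\blacksquare$}
\newcommand{\seeapp}{\begin{IEEEproof}Deferred to the {\it Appendix}.\end{IEEEproof}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}
\title{Network Coding on Grids with Randomly Curious Relays: An almost free cipher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the secure max-flow across a large grid of side $n$ and dimension $d\ge2$, with two-way unit-capacity links. All relays follow the protocol, but each belongs, independently with a fixed probability $p$, to an unknown coalition of eavesdroppers. Secrecy must be perfect, with high probability over the coalition. Codes without private randomness at the relays, such as random linear network codes with known coefficients, can hide only an $O(1/n)$ fraction of the max-flow. We construct linear codes with relay randomness that hide a constant fraction whenever the honest relays are above the percolation threshold. Below that threshold nothing can be hidden. For small $p$ the best fraction is $1-\Theta(p)$. In the plane, above the threshold, not knowing the coalition costs at most an absolute constant factor. On the torus, the constant-factor guarantee extends to many unicast sessions with polynomially small demand per node.
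\end{abstract}

\section{Introduction}

A relay that sees only a few mixtures of the source symbols may be unable to read any of them. Lima, M\'edard and Barros~\cite{lima} asked whether this makes network coding a free cipher against ``nice but curious'' relays. They introduced a secure max-flow, evaluated it for individual relays in complete acyclic graphs, and left two goals: to treat other topologies, and to find protocols whose secrecy is almost free. In a large network both goals meet the same obstacle. If even one relay in a hundred is curious, and the curious relays pool their data, they may see far more symbols than the source sends.

Most of the literature bounds the size of the adversary. The problem is solved in~\cite{cai} for a limited number of wiretapped unit links, and is NP-hard for general wiretap sets~\cite{cui}. Against a limited number of curious nodes, \cite{che} finds the best routing scheme, while \cite{shah,sayyari} give codes that tolerate fewer curious nodes than the connectivity. A \emph{single} symbol can be protected against much larger sets, since random masks hide it from every set of nodes whose removal leaves the terminals connected~\cite{franklin,jain,ando}. The closest predecessor of our work is that of Beals and Sanders~\cite{beals}. They relay a secret through randomly compromised nodes, using a number of parallel relays that grows logarithmically with the distance. Random leakage and corruption are also studied for circuits and networks whose wiring the designer chooses~\cite{ajtai,ananth,jayanti}.

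Here the network is given, a constant fraction of its relays collude, and we ask how much of its max-flow can be kept secret. The next example shows why the known methods fall short.

\begin{example}
A source feeds the $n$ rows of an $n\times n$ grid, and a sink collects them. The max-flow is $n$. Each relay is curious with a fixed small probability $p$. There are three natural approaches. (1)~\emph{Forwarding} fails, because a given path avoids the coalition with probability at most $(1-p)^n$. (2)~\emph{Mixing} fails too: Theorem~\ref{thm:random} below shows that only $O(1)$ of the $n$ degrees of freedom stay hidden. (3)~\emph{Masking each symbol separately} works, but is expensive. Suppose that the protocol for one symbol involves $m_x$ relays of column $x$, with average $\bar m$. The symbol is lost if in some column all of these relays are curious. It therefore survives with probability at most $\prod_x(1-p^{m_x})\le\exp(-np^{\bar m})$. This forces $\bar m=\Omega(\log n)$ and a rate of $O(n/\log n)$.
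\end{example}

Each approach keeps a vanishing fraction of the max-flow. We show that a suitable combination of mixing and masking does not. Our contributions, all for fixed $p$ and large grids, are the following.
\begin{itemize}
\item {\it Necessity of Relay Randomness}: A code that hides a constant fraction of the max-flow must draw $\Omega(pn)$ random symbols at the relays per message symbol (Theorem~\ref{thm:random}).
\item {\it An Almost Free Cipher}: For small $p$, the secure max-flow is a fraction $1-\Theta(p)$ of the max-flow. No shared keys are needed (Theorem~\ref{thm:small}).
\item {\it The Exact Threshold}: The fraction is bounded away from zero when the honest relays are above the percolation threshold, and is zero when they are below it. In the plane, the rate above the threshold is within an absolute constant factor of the expected min-cut of the honest subnetwork (Theorem~\ref{thm:main}).
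\item {\it Many Sessions}: On the torus, above the threshold, any routable traffic with polynomially small demand per node can be carried at a constant fraction of its rate, so that with high probability every message whose endpoints are joined by an honest path is secret (Theorem~\ref{thm:many}).
\end{itemize}

Several ingredients are borrowed. Coset coding is due to Ozarow and Wyner~\cite{ozarow}, the refreshing of masks comes from proactive secret sharing~\cite{herzberg}, and Lemma~\ref{lem:transfer} is the known single-symbol protocol. Hierarchies of codes with summable redundancy give constant space overhead in fault-tolerant computation~\cite{gacs,yamasaki,gidney}. Block renormalization is standard in percolation, and the link between planar flows and the correlation length goes back to~\cite{chayes}. The new element is a code in which the data move along straight lines, while low-rank masks at all scales are refreshed by the untrusted relays themselves.

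Section~\ref{sec:setup} sets up the model. Section~\ref{sec:tools} defines the secure max-flow, bounds it, and gives a secrecy criterion. Section~\ref{sec:grid} constructs and analyzes the codes, and Section~\ref{sec:end} concludes.

\section{Problem Setup}\label{sec:setup}

Fix $d\ge2$. The relays of the network $G_n$ are the points of $\{1,\dots,n\}^d$, with links between nearest neighbours. The source $s$ has one link to each relay with $x_1=1$, and the sink $t$ has one link to each relay with $x_1=n$. Links are noiseless and private. Each has unit capacity, shared between its two directions, so the max-flow is $n^{d-1}$. Unlike those of~\cite{lima}, our links are undirected.

A \emph{code} of block length $T$ is a fixed finite schedule of transmissions of symbols of $\F$, where the designer chooses $q$ to be a power of $2$. The \emph{load} of a link is the number of symbols it carries, and must be at most $T$. The source holds a message $M\in\F^k$, and the nodes have independent private randomness. Each transmitted symbol is an arbitrary function of what its sender holds. The sink must recover $M$ without error. The rate is $k/T$.

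After the code is fixed, each relay joins the coalition $W$ independently with probability $p\in(0,1)$. We call such a set \emph{$p$-random}. Nodes in $W$ are \emph{curious}, all others are \emph{honest}, and a path is honest if all its nodes are. The \emph{view} $Y_v$ of a relay consists of its randomness and all symbols on its links, and $Y_W=(Y_v)_{v\in W}$. The coalition knows the code. The code \emph{hides the message from $W$} if the distribution of $Y_W$ is the same for all values of $M$.

Entropies are in $q$-ary units and are computed for uniform $M$ and fixed $W$. The operator $\E$ averages over $W$. Distances are in the maximum norm, and $B(x,r)$ is the box of radius $r$ around $x$. Whenever convenient, we extend $W$ to a $p$-random subset of $\Z^d$.

\section{Secrecy Against a Random Coalition}\label{sec:tools}

\subsection{Secure max-flow}

\begin{definition}[Secure Max-Flow]
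The quantity $\phi_S(n,p)$ is the supremum of the rates of codes on $G_n$ that hide the message from $W$ with probability at least $1-1/n$.
\end{definition}

This asks for perfect secrecy of the whole message, which is stronger than the algebraic criterion of~\cite{lima}. The natural benchmark is the min-cut $\kappa(W)$ between $s$ and $t$ in $G_n-W$. A designer who knew $W$ could attain it by routing.

\begin{lemma}\label{lem:cut}
If a node set $S$ contains $t$ but not $s$, then the symbols on the links between $S$ and its complement determine $M$. Consequently, a code that hides the message from $W$ has rate at most $\kappa(W)$, and
$$\phi_S(n,p)\le\frac{\E\,\kappa(W)}{1-1/n}.$$
\end{lemma}
\seeapp

\begin{theorem}\label{thm:random}
Let $\rho$ be the total entropy of the private randomness of the relays. Every code on $G_n$ satisfies
$$\E\,H(M|Y_W)\le\frac{\rho+2Tn^{d-1}}{pn}.$$
\end{theorem}

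\begin{IEEEproof}
The views of the relays are functions of their randomness and of the symbols sent by $s$ and $t$. Hence $H(Y_W)\le\rho+2Tn^{d-1}$. The chain rule gives $H(Y_W)\ge\sum_{v\in W}H(Y_v|Y_{W\setminus v})$. The event $v\in W$ is independent of $W\setminus v$, so
$$\E H(Y_W)\ge p\sum_v\E H(Y_v|Y_{W\setminus v})\ge p\sum_v\E H(Y_v|Y_W).$$
By Lemma~\ref{lem:cut}, the views in any one of the $n$ layers $\{x_1=i\}$ determine $M$. Each layer therefore contributes at least $\E H(M|Y_W)$ to the last sum.
\end{IEEEproof}

Once its coefficients are fixed and known, a decodable random linear network code has $\rho=0$. If its rate is of order $n^{d-1}$, the coalition lacks on average only a fraction $O(1/n)$ of the degrees of freedom. Keys drawn at the terminals do not help.

\subsection{Security Characterization}

In a \emph{linear} protocol, nodes draw independent uniform symbols and send linear combinations of what they hold. A \emph{run} is an assignment of values to the inputs and to the drawn symbols. A run is \emph{$W$-silent} if every symbol held, drawn, received or sent by a node of $W$ is zero. Silent runs are only a device of the analysis, so they may depend on $W$.

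\begin{lemma}\label{lem:silent}
If a linear code has a $W$-silent run for every value of the message, then it hides the message from $W$.
\end{lemma}
\seeapp

A symbol is \emph{shared over} a node set $A$ if it is the sum of shares held by the nodes of $A$. It is \emph{concentrated} at $a\in A$ if all other shares are zero. A linear map can be applied to shared symbols share by share, without communication.

\begin{lemma}\label{lem:transfer}
Let $A,A'$ be nonempty node sets in a connected graph $H$. There is a linear protocol, the \emph{transfer through $H$}, that turns a symbol shared over $A$ into the same symbol shared over $A'$, with load $1$ on each link of $H$. If an honest path in $H$ joins $a\in A$ to $a'\in A'$, then for every value of the symbol there is a $W$-silent run with input concentrated at $a$ and output concentrated at $a'$.
\end{lemma}
\seeapp

\section{Secure Max-Flow of the Grid}\label{sec:grid}

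\subsection{Few curious relays}

Our basic code, the \emph{pipe}, lives in a planar strip. Its parameters are integers $w\ge4$, $J\ge1$ and $g\ge1$. The strip has $N=40^Jw$ horizontal lines, labelled by distinct elements $\alpha_1,\dots,\alpha_N$ of $\F$. Define
$$\omega_0=1,\qquad L_i=8\cdot1600^i\,\omega_i,\qquad\omega_{i+1}=2L_i,$$
so that $\log L_i=O(i^2+1)$. The strip is divided as follows.
\begin{itemize}
\item The lines are grouped into \emph{bands} of $w$ consecutive lines. The $w$ nodes of a band in one column form a \emph{cell}.
\item The cells form a square grid, on which we can run protocols. The lowest node of a cell acts for it. It reaches horizontally adjacent cells directly, and reaches the cell above through the nodes of its own cell.
\item For $0\le i\le J$, the strip is partitioned into \emph{level-$i$ tiles} of $40^i$ bands and $L_i$ columns, starting at multiples of $L_i$. These partitions are nested.
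\item The first $\omega_i$ columns of a level-$i$ tile form its \emph{hub}.
\end{itemize}
The pipe occupies the columns $0\le x<gL_J+\omega_J$. It begins and ends with level-$J$ hubs, called its \emph{entry} and \emph{exit}. The input is a vector $y\in\F^N$, where $y_j$ is shared over the entry nodes of line $j$. The protocol has two steps.
\begin{itemize}
\item {\it Masking.} In each level-$i$ hub, every cell draws $20^i$ symbols. These are its shares of the coefficients of a polynomial $f$ of degree less than $20^i$. For each band of the hub, a copy of $f$ is transferred, through the cell grid of the hub, to the hub's cells in that band. Every cell passes its output share $\tilde f$ to its $w$ nodes. The node on line $j$ obtains the \emph{mask} $\tilde f(\alpha_j)$.
\item {\it Forwarding.} Every line passes a running sum from left to right. Each node adds all its masks, and an entry node also adds its input share. Each exit node before the last column draws a symbol, keeps it as its output share and subtracts it from the sum. The last node keeps what remains as its output share.
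\end{itemize}

\begin{lemma}\label{lem:cost}
There is a fixed subspace $\mathcal K\subseteq\F^N$ of dimension at most $2N/w$ such that the output of the pipe lies in $y+\mathcal K$. The loads are bounded by a pattern of horizontal period $L_J$. Its average over one period and all lines is at most $1+1/(4w)$ for horizontal links and at most $1/2$ for vertical links.
\end{lemma}
\seeapp

Thus a pipe carries $N(1-2/w)$ message symbols. We encode them linearly into a complement of $\mathcal K$, and decode by a linear map that vanishes on $\mathcal K$.

The next lemma is the core of the paper. In its proof, each curious node is silenced by a mask at the lowest level that has room for it.

\begin{lemma}\label{lem:pipe}
There is an absolute constant $\theta\in(0,1)$ with the following property. Let $W$ be $p$-random, with $pw\le\theta$. Except with probability $4(g+1)e^{-40\cdot2^J}$, each line $j$ has an entry node $a_j$ and an exit node $a_j'$ such that:
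\begin{enumerate}
\item the $a_j$ are joined to one another by honest paths in the pipe, and so are the $a_j'$;
\item for every $y\in\F^N$ there is a $W$-silent run in which, for each $j$, the input $y_j$ is concentrated at $a_j$ and the output is $y_j$, concentrated at $a_j'$.
\end{enumerate}
\end{lemma}
\seeapp

From now on we take $J=\lceil\log_2(d\ln n)\rceil$. For fixed $w$ and $d$,
\begin{equation}\label{eq:scales}
e^{-40\cdot2^J}\le n^{-40d},\quad N=(\ln n)^{O(1)},\quad L_J=n^{o(1)}.
\end{equation}

\begin{theorem}\label{thm:small}
There is an absolute constant $C$ such that, for every $d\ge2$, every $p\in(0,1)$ and all $n\ge n_0(p,d)$,
$$1-Cp\le\frac{\phi_S(n,p)}{n^{d-1}}\le\frac{1-p}{1-1/n}.$$
\end{theorem}

\begin{IEEEproof}
The min-cut $\kappa(W)$ is at most the number of honest relays in the first layer. Lemma~\ref{lem:cut} then gives the upper bound.

Put $C=6/\theta$. The lower bound is trivial unless $p\le\theta/4$. In that case let $w=\lfloor\theta/p\rfloor\ge4$.

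Let the source simulate the lattice nodes with $x_1\le0$, and let the sink simulate those with $x_1>n$. Lay pipes with $g=n+3$ along the first axis, in planes parallel to the first two axes. Use one pipe for each combination of the $n^{d-2}$ planes, the $n-N+1$ vertical positions, and the $L_J$ starting columns $-L_J,\dots,-2L_J+1$. Every entry then belongs to the source and every exit to the sink. Each pipe carries its own part of the message, which the source encodes and splits into shares uniformly at random.

A given link occupies each position of the periodic load pattern at most once. By Lemma~\ref{lem:cost}, its total load is at most $NL_J(1+1/(4w))$. For large $n$, the rate is therefore at least
$$n^{d-2}(n-N+1)\,\frac{1-2/w}{1+1/(4w)}\ge\Big(1-\frac3w\Big)n^{d-1}.$$
Since $w\ge\theta/(2p)$, we have $3/w\le Cp$.

For secrecy, let the simulated nodes also be curious with probability $p$. This only adds conditions on a silent run. There are at most $n^d$ pipes, so by \eqref{eq:scales} all of them satisfy Lemma~\ref{lem:pipe} with probability at least $1-1/n$. On that event every message has a silent run, and Lemma~\ref{lem:silent} applies.
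\end{IEEEproof}

\subsection{Up to the percolation threshold}

Let $p^*=1-p_c$, where $p_c$ is the critical probability of site percolation on $\Z^d$. Numerically, $p^*\approx0.407$ in the plane. Besides planar duality and the FKG and BK inequalities~\cite{grimmett}, we use four published facts.
\begin{itemize}
\item[(P1)] If $p>p^*$, the probability that an honest path joins the origin to distance $r$ decays exponentially in $r$~\cite{menshikov,aizenman}.
\item[(P2)] Let $p<p^*$ and $0<\beta<1$. Except with probability exponentially small in $m$, the honest subgraph of a cube of side $m$ has a component joining opposite faces, and no other component of diameter at least $\beta m$~\cite{gm,penrose}.
\item[(P3)] For every $p_0>0$ and every finite range of dependence there is an $\varepsilon>0$ with this property. A random subset of $\Z^d$ with that range of dependence, containing each point with probability at most $\varepsilon$, can be coupled to lie inside a $p_0$-random set~\cite{lss}.
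\item[(P4)] Let $d=2$. There is an increasing homeomorphism $\psi$ of $[0,1]$, independent of $p$ and $m$, with this property. If a $6m\times2m$ rectangle has an honest crossing the short way with probability $a$, then it has one the long way with probability at least $\psi(a)$. This is \cite[Thm.~1]{kst}, applied to the links with two honest ends.
\end{itemize}

Call a node \emph{$r$-large} if an honest path joins it to a node at distance $r$. Let $U(x,r)$ be the event that $B(x,r)$ contains an $r$-large node, and that any two $r$-large nodes of $B(x,2r)$ are joined by an honest path in $B(x,4r)$. This event depends only on $W\cap B(x,4r)$. For $p<p^*$, applying (P2) to $B(x,r)$ and to $B(x,4r)$, with $\beta=1/9$, gives
\begin{equation}\label{eq:unique}
\Pr[U(x,r)]\ge1-e^{-\Omega(r)}\qquad(r\to\infty).
\end{equation}

The following lemmas let boxes play the role of relays that are rarely curious. Put $p_0=\theta/4$.

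\begin{lemma}\label{lem:emulate}
There is an $\varepsilon_d>0$, depending only on $d$, such that the following holds whenever $\Pr[U(0,r)]\ge1-\varepsilon_d$.
\begin{enumerate}
\item $W$ can be coupled with a $p_0$-random set $W'\subseteq\Z^d$ so that every $z\notin W'$ has an honest \emph{representative} in $B(rz,r)$. Representatives of neighbours are joined by honest paths.
\item Every linear protocol on $\Z^d$ has a linear emulation, not depending on $W$, in which the symbols of node $z$ are shared over $B(rz,r)$. Each transmission by $z$ uses each link of $B(rz,4r)$ once. The maximum load grows by a factor of at most $2d\,9^d$.
\item Every $W'$-silent run of the protocol yields a $W$-silent run of the emulation, in which the symbols of each $z\notin W'$ are concentrated at its representative, and those of each $z\in W'$ have all shares zero.
\end{enumerate}
\end{lemma}
\seeapp

\begin{lemma}\label{lem:plane}
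Let $d=2$. There is an absolute constant $C'$ such that for every $p<p^*$ there is an $r$ with $\Pr[U(0,r)]\ge1-\varepsilon_2$ and $\E\,\kappa(W)\le C'n/r$ for all large $n$.
\end{lemma}
\seeapp

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $n\ge n_0(p,d)$.
\begin{enumerate}
\item If $p<p^*$, then $\phi_S(n,p)\ge c(p,d)\,n^{d-1}$, where $c(p,d)>0$.
\item If $p>p^*$, then $\phi_S(n,p)=0$.
\item If $d=2$ and $p<p^*$, then
$$c\,\E\,\kappa(W)\le\phi_S(n,p)\le\frac{\E\,\kappa(W)}{1-1/n},$$
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Suppose that $\Pr[U(0,r)]\ge1-\varepsilon_d$. Take the family of pipes from the proof of Theorem~\ref{thm:small}, with $w=4$, on the nodes $z$ that satisfy $5\le z_i\le n/r-4$ for $2\le i\le d$. For large $n$, its message length is at least $\frac14(n/r)^{d-1}$ times its maximum load.

Emulate this family by Lemma~\ref{lem:emulate}, again letting the terminals simulate the nodes with $x_1\le0$ and $x_1>n$. The boxes of the entry nodes belong to the source, and those of the exit nodes to the sink. No box $B(rz,4r)$ crosses a lateral face of the grid, so the result is a code on $G_n$.

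With probability at least $1-1/n$, all pipes satisfy Lemma~\ref{lem:pipe} for $W'$. Their silent runs yield $W$-silent runs of the code, and Lemma~\ref{lem:silent} gives
\begin{equation}\label{eq:rate}
\phi_S(n,p)\ge\frac{(n/r)^{d-1}}{8d\,9^d}.
\end{equation}
The first claim follows from \eqref{eq:unique} and \eqref{eq:rate}. The third follows from \eqref{eq:rate} and Lemmas~\ref{lem:plane} and~\ref{lem:cut}.

If $p>p^*$, then (P1) and a union bound over the first layer show that $\kappa(W)=0$ with probability tending to $1$. Lemma~\ref{lem:cut} gives the second claim.
\end{IEEEproof}

\subsection{Many sessions}

We finally drop the trusted terminals. The network is now the torus $(\Z/n\Z)^d$ with unit links, and $W$ is a $p$-random subset of all its nodes. Each \emph{session} has a source node, a sink node and a demanded rate. The demands are \emph{routable} if a fractional multicommodity flow meets them, without regard to secrecy.

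Call a session \emph{connected} if an honest path joins its endpoints. For independent messages, the proof of Lemma~\ref{lem:cut} shows that under any code the coalition learns the message of every session that is not connected. We shall protect all the others.

\begin{lemma}\label{lem:hop}
Let $p<p^*$, let $n$ be large and put $u=40^J$. There are integers $R,\ell$ with $4u\le R\le\ell=n^{o(1)}$ and, for each of the $2d$ unit vectors $e$, a linear protocol called a \emph{hop}, with the following properties. Placed at $x$, the hop turns $2u$ symbols shared over $B(x,R)$ into the same symbols shared over $B(x+\ell e,R)$. It makes $O(\ell)$ transmissions per symbol, all within distance $O(\ell)$ of $x$, with constants depending only on $p$ and $d$. With probability at least $1-1/n$, for all $x$ and $e$:
\begin{enumerate}
\item $B(x,R)$ contains a $u$-large node and, for $R\le R'\le3\ell$, any two $u$-large nodes of $B(x,R')$ are joined by an honest path in $B(x,2R')$;
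\item for all $u$-large $a\in B(x,R)$ and $a'\in B(x+\ell e,R)$, and all values of the symbols, the hop has a $W$-silent run with input concentrated at $a$ and output concentrated at $a'$.
\end{enumerate}
\end{lemma}
\seeapp

\begin{theorem}\label{thm:many}
For $d\ge2$ and $p<p^*$ there is a constant $c=c(p,d)>0$ such that the following holds for every $\delta>0$ and $n\ge n_0(p,d,\delta)$. Suppose that the demands on the torus are routable, and that those starting or ending at any one node total at most $n^{-\delta}$. Then some linear code serves every session at $c$ times its demand or more. With probability at least $1-1/n$, the distribution of the coalition's view does not depend on the messages of the connected sessions, whatever the other messages are.
\end{theorem}

\begin{IEEEproof}
If the endpoints $s,t$ of a session are within distance $\ell$, transfer each of its symbols from $\{s\}$ to $\{t\}$ through $B(s,6\ell)$.

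For every other session, decompose its flow into paths. Round the path rates down to rationals, losing at most half. Divide the message among the paths in proportion to their rates, then evenly among the shifts $\tau\in\{0,\dots,\ell-1\}^d$, and then into batches of $2u$ symbols. This is possible for a suitable block length.

Lift a path to a walk $\gamma_0,\gamma_1,\dots$ in $\Z^d$. Let $m$ be its length divided by $\ell$, rounded down, and put
$$z_i=\ell\lfloor\gamma_{i\ell}/\ell\rfloor+\tau,\qquad0\le i\le m,$$
with rounding in each coordinate. Consecutive points $z_i$ are at most $d$ hops apart. A batch is transferred from $\{s\}$ to $B(z_0,R)$ through $B(s,6\ell)$. It then hops to $z_1,\dots,z_m$, and is transferred to $\{t\}$ through $B(t,6\ell)$.

To bound the load, fix a link. The transfers at the endpoints contribute $O(\ell^dn^{-\delta})=o(1)$ per unit time. A given transmission of a hop falls on the link for at most one shift $\tau$. Hence step $i$ of a path contributes $O(\ell^{1-d})$ times the rate of the path, and contributes nothing unless $\gamma_{i\ell}$ is within distance $O(\ell)$ of the link. Each such step accounts for $\ell$ links of the original path, inside a box of total capacity $O(\ell^d)$. The rates of these steps therefore total $O(\ell^{d-1})$. The load per unit time is thus $O(1)$, and stretching the block length by a constant factor gives a valid code.

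For secrecy, assume the event of Lemma~\ref{lem:hop} and consider a connected session. If its endpoints are more than $\ell$ apart, both are $u$-large. Choose a $u$-large node in every box of radius $R$ that the batch visits. We have $B(z_0,R)\subseteq B(s,3\ell)$ and $B(z_m,R)\subseteq B(t,3\ell)$, so Lemmas~\ref{lem:transfer} and~\ref{lem:hop} give a silent run from $s$ to $t$ through the chosen nodes.

If the endpoints are within distance $\ell$, take an honest path between them. Either it stays in $B(s,6\ell)$, or both endpoints are $u$-large. In both cases some honest path joins them inside that box, and Lemma~\ref{lem:transfer} gives a silent run.

Different sessions use separate protocols. Hence, for all values of the connected messages, there is a silent run in which the other messages are zero. The proof of Lemma~\ref{lem:silent} now gives the claim.
\end{IEEEproof}

For example, every permutation of the nodes is routable at rate $\Omega(1/n)$ per node by two-phase routing~\cite{valiant}. On a planar torus with $V$ nodes and $p<p^*$, a throughput of order $1/\sqrt V$ per node is therefore compatible with secrecy for all connected pairs.

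\section{Conclusions}\label{sec:end}

Against a random coalition in a grid, mixing alone is not a cipher: the relays must inject fresh randomness in proportion to the volume of the network. With that randomness, perfect secrecy costs only a constant factor in rate all the way to the percolation threshold, and only a fraction $\Theta(p)$ of the rate when curious relays are rare.

The results are asymptotic. We have not optimized the constants, and the value of $\theta$ given by our proof is far too small for practical use. We do not determine the exact rate, nor whether it is strictly below the expected honest min-cut. The case $p=p^*$, directed networks and irregular topologies are also not covered.

\appendix

\subsection*{Proof of Lemma~\ref{lem:cut}}
Let $X$ be the sequence of symbols on the links between $S$ and its complement. The schedule is fixed, so the event $X=\xi$ is the intersection of two events. One says that the nodes of $S$ send their part of $\xi$ when fed the other part, and depends only on the randomness in $S$. The other is the analogous event for the complement, and depends only on $M$ and the remaining randomness.

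Given $X$, the randomness in $S$ is therefore independent of $M$, and so is the output of the sink. That output equals $M$, so $X$ determines $M$.

Now delete a minimum cut from $G_n-W$, and let $S$ be the component of $t$. Every link leaving $S$ is in the cut or is incident to $W$. Thus $H(M|Y_W)\le T\kappa(W)$, and the left side equals $k$ if the message is hidden. Averaging over $W$ gives the last claim. \boxend

\subsection*{Proof of Lemma~\ref{lem:silent}}
Adding a silent run with message $m'-m$ is a bijection from the runs with message $m$ to those with message $m'$. By linearity it preserves $Y_W$. Given the message, all runs are equally likely. \boxend

\subsection*{Proof of Lemma~\ref{lem:transfer}}
Root a spanning tree of $H$ at a node of $A'$. On each link outside the tree, one endpoint draws a symbol and sends it. Each node of $A'$ other than the root draws its output share.

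The \emph{balance} of a node is its input share plus what it has received, minus what it has sent and minus any output share it drew. From the leaves upwards, each node sends its balance to its parent. The root keeps its balance as its output share. The sum of the shares is preserved.

For the silent run with value $y$, consider the flow of value $y$ along the honest path. Give the drawn symbols the values prescribed by this flow and by the desired output. Conservation at the nodes determines the values on the tree uniquely, so these agree with the flow as well. All nodes off the path see only zeros. \boxend

\subsection*{Proof of Lemma~\ref{lem:cost}}
In each band of a hub, the output shares sum to $f$. The hub therefore adds $f(\alpha_j)$ to each of its lines $j$. The vectors added by the hubs in one row of level-$i$ tiles lie in a common space of dimension at most $20^i$. There are $40^{J-i}$ such rows. The sum $\mathcal K$ of all these spaces has dimension at most
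$$\sum_{i=0}^J20^i\,40^{J-i}\le2\cdot40^J=2N/w.$$

A level-$i$ hub makes $20^i40^i=800^i$ transfers. They put load at most $800^i$ on its vertical links, and on the horizontal links of one line in every $w$. Passing the shares within cells adds at most $20^i$ to each vertical link. These hubs occupy a fraction $\omega_i/L_i$ of the columns, and
$$\sum_i800^i\,\omega_i/L_i\le1/4.$$
Forwarding puts load $1$ on each horizontal link. Adding these contributions gives both bounds. \boxend

\subsection*{Proof of Lemma~\ref{lem:pipe}}
Extend the strip, its tiles and $W$ indefinitely in both horizontal directions. A cell is \emph{clean} if it has no curious node, and \emph{dirty} otherwise. Cells are dirty independently, with probability at most $\theta$. Put $\eta_i=e^{-40\cdot2^i}$, so that $\eta_i=\eta_{i-1}^2$.

{\it Step 1: working hubs.} We define when a hub \emph{works}, and we give each working hub one \emph{marked} cell in each of its bands. A level-$0$ hub is a single cell. It works if it is clean, and it is its own marked cell.

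For $i\ge1$, a level-$i$ hub consists of $40$ horizontal \emph{slices} of $40^{i-1}$ bands. Each slice contains two level-$(i-1)$ hubs. The hub works if
\begin{itemize}
\item[(a)] every slice contains a working level-$(i-1)$ hub;
\item[(b)] every slice has a left-right path of clean cells;
\item[(c)] the hub has a bottom-top path of clean cells.
\end{itemize}
In each slice, it inherits the marked cells of the leftmost working level-$(i-1)$ hub.

We claim that the marked cells of a working hub lie in one connected set of clean cells of the hub, and that this set contains a bottom-top path. By induction, the corresponding set of each chosen smaller hub crosses its slice from bottom to top. It therefore meets the path in (b), which in turn meets the path in (c). This proves the claim.

Let $h_i$ be the probability that a level-$i$ hub does not work. If (b) fails for a slice, planar duality gives a bottom-top path of dirty cells in that slice, with diagonal steps allowed. If (c) fails, there is such a path across the hub from left to right. In both cases the path has at least $40^{i-1}$ cells, because $\omega_i\ge40^{i-1}$. Counting paths, and using the independence of disjoint hubs, we get
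$$h_i\le40h_{i-1}^2+(40\omega_i+40^i)(8\theta)^{40^{i-1}}.$$
Since $\log\omega_i=O(i^2)$, we can fix $\theta\le\eta_0/80$ so small that the last term is at most $\eta_i/160$ for all $i\ge1$. As $h_0\le\theta$, induction gives
\begin{equation}\label{eq:hub}
h_i\le\eta_i/80.
\end{equation}

{\it Step 2: segments.} Suppose that two consecutive hubs in a row of level-$i$ tiles both work. They bound a \emph{level-$i$ segment}. In each of their bands, it consists of the nodes strictly between the two marked cells.

Segments of the same level are disjoint. If $i'<i$, a level-$i'$ segment is either contained in a given level-$i$ segment or disjoint from it. Indeed, within one row of level-$i'$ tiles, each boundary of the level-$i$ segment consists of the marked cells of a single level-$i'$ hub. Such a boundary cannot split the region between consecutive level-$i'$ hubs.

Treat the levels in increasing order. A level-$i$ segment is \emph{active} if at most $20^i$ of its curious nodes lie in no active segment of lower level. In that case those nodes are \emph{assigned} to it.

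{\it Step 3: all curious nodes get assigned.} Let $Q$ be a level-$i$ tile, with horizontal neighbours $Q^-$ and $Q^+$. Let $Z_i$ count the curious nodes of $Q$ that are not assigned at any level up to $i$. Let $X_i$ count the curious nodes of $Q^-\cup Q\cup Q^+$ that are not assigned at any level below $i$. Clearly $Z_i\le X_i$.

Suppose that the hubs of these three tiles work and that $X_i\le20^i$. The hubs then bound two active segments. Since marked cells are clean, these segments contain every curious node of $Q$, so $Z_i=0$. Therefore
\begin{equation}\label{eq:Z}
\Pr[Z_i>0]\le\Pr[X_i>20^i]+3h_i.
\end{equation}

The set counted by $Z_i$ depends only on $W$ in $Q$ and in the two tiles on each side of it. This follows by induction, since $2L_{i-1}\le L_i$. So the variables $Z_i$ of all tiles whose horizontal index lies in one residue class modulo $5$ are independent.

Put $\lambda_i=20\cdot10^{-i}$. We prove by induction that
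\begin{equation}\label{eq:mgf}
\E\,e^{2\lambda_iX_i}\le e.
\end{equation}
The variable $X_0$ is binomial with mean at most $24\theta$. Hence $\E e^{40X_0}\le\exp(24\theta e^{40})\le e$.

Assume \eqref{eq:mgf} at level $i$. Since $2\lambda_i20^i=40\cdot2^i$, Markov's inequality, \eqref{eq:hub} and \eqref{eq:Z} give
\begin{equation}\label{eq:tail}
\Pr[Z_i>0]\le(e+3/80)\eta_i\le3\eta_i.
\end{equation}
By the Cauchy--Schwarz inequality,
$$\E e^{\lambda_iZ_i}\le1+\E\big[e^{\lambda_iX_i}1_{Z_i>0}\big]\le1+3\sqrt{\eta_i}.$$
The variable $X_{i+1}$ is the sum of $Z_i$ over $b=120L_{i+1}/L_i=1920\cdot1600^{i+1}$ tiles, and $b\sqrt{\eta_i}\le1$ for all $i\ge0$. Also $2\lambda_{i+1}=\lambda_i/5$. H\"older's inequality over the five residue classes gives
$$\E e^{2\lambda_{i+1}X_{i+1}}\le(1+3\sqrt{\eta_i})^{b/5}\le e,$$
which completes the induction.

The pipe meets $g+1$ tiles of level $J$. By \eqref{eq:hub} and \eqref{eq:tail}, except with probability $4(g+1)\eta_J$, all its level-$J$ hubs work and all its curious nodes are assigned. Assume this from now on.

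{\it Step 4: the silent run.} Let $a_j$ and $a_j'$ be the nodes of line $j$ in the marked cells of the entry and the exit. Step 1 gives the first assertion of the lemma.

Consider a working level-$i$ hub and any polynomial $f$ of degree less than $20^i$. Let one marked cell draw $f$ and all other cells draw zero. By Step 1 and Lemma~\ref{lem:transfer}, each copy of $f$ can be moved along clean cells to the marked cell of its band. Traffic between clean cells passes only through honest nodes. We thus obtain a $W$-silent run of this hub's masking step, in which the masks are $f(\alpha_j)$ in the marked cells and zero elsewhere.

Given a segment $\sigma$, use such a run with a polynomial $f_\sigma$ at its left hub and with $-f_\sigma$ at its right hub. This adds $f_\sigma(\alpha_j)$ to the running sum seen by each curious node of $\sigma$ on line $j$. It adds nothing at any other curious node. By linearity, these runs can be superposed.

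Now fix $y$. Consider the active segments contained in the $g$ level-$J$ segments of the pipe, in decreasing order of level. For such a segment $\sigma$, of level $i$, choose $f_\sigma$ of degree less than $20^i$ with
$$f_\sigma(\alpha_j)=-y_j-\sum_{\sigma'}f_{\sigma'}(\alpha_j)$$
for every line $j$ that has a node assigned to $\sigma$. The sum is over the active segments $\sigma'$ of higher level that contain $\sigma$. There are at most $20^i$ such lines, so interpolation provides $f_\sigma$.

Superpose the corresponding runs. Insert $y_j$ at $a_j$ and remove it at $a_j'$, with all other input and output shares zero. A curious node to the left of $a_j$ or to the right of $a_j'$ sees zero. A curious node between them is assigned to some $\sigma$ and lies in no active segment of lower level. By Step 2, the active segments of higher level that contain it are exactly those that contain $\sigma$. It therefore sees
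$$y_j+f_\sigma(\alpha_j)+\sum_{\sigma'}f_{\sigma'}(\alpha_j)=0,$$
and the run is $W$-silent. \boxend

\subsection*{Proof of Lemma~\ref{lem:emulate}}
Consider the set of $z$ for which $U(rz,r)$ fails. Its restrictions to sets at distance $9$ or more are independent. By (P3), for a suitable $\varepsilon_d$ it can be coupled to lie inside a $p_0$-random set $W'$.

For $z\notin W'$, choose an $r$-large node of $B(rz,r)$ as the representative. If $z'\notin W'$ is a neighbour of $z$, both representatives lie in $B(rz,2r)$. They are therefore joined by an honest path in $B(rz,4r)$.

In the emulation, whenever $z$ draws a symbol, every node of $B(rz,r)$ draws a share. Linear operations are done share by share. A transmission from $z$ to $z'$ becomes a transfer from $B(rz,r)$ to $B(rz',r)$ through $B(rz,4r)$. A link lies in at most $9^d$ such boxes, and each $z$ has $2d$ links. This gives the load bound.

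Given a $W'$-silent run, concentrate each nonzero input or drawn symbol at the representative of its holder, and give zero symbols zero shares. A nonzero transmission has both ends outside $W'$, so Lemma~\ref{lem:transfer} moves it silently from one representative to the other. For a zero transmission, use the zero run. \boxend

\subsection*{Proof of Lemma~\ref{lem:plane}}
Let $\pi(m)$ be the probability that an honest path joins $B(0,m)$ to the boundary of $B(0,3m)$. Such a path crosses, the short way, one of the four $6m\times2m$ rectangles that surround $B(0,m)$. By the FKG inequality and (P4), each of these rectangles is crossed the long way with probability at least
$$\psi\big(1-(1-\pi(m))^{1/4}\big).$$

Consider the $6m\times2m$ and $2m\times6m$ rectangles in $B(0,40m)$ with corners in $2m\Z^2$. Their number is an absolute constant. Suppose that all of them have honest crossings the long way. The crossings of a horizontal and a vertical rectangle that share a square must meet, so the union of the crossings is connected. It contains a $10m$-large node of $B(0,10m)$.

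Every $10m$-large node of $B(0,20m)$ is joined to this union inside $B(0,40m)$. Indeed, its path crosses, the short way, one of the four rectangles around its $2m\times2m$ square. Hence $U(0,10m)$ holds. By a union bound, there is an absolute constant $\pi_0<1$ such that $\pi(m)\ge\pi_0$ implies $\Pr[U(0,10m)]\ge1-\varepsilon_2$.

Next let $n\ge10m$, and cover the middle column of $G_n$ by at most $n/m$ boxes of radius $m$ centred on it. Every honest left-right path joins one of these boxes to the boundary of the concentric box of radius $3m$. By the BK inequality, the expected maximum number of node-disjoint paths doing so for a given box is at most $1/(1-\pi(m))$. By Menger's theorem, and because each relay has at most four links,
$$\E\,\kappa(W)\le\frac{4n}{m(1-\pi(m))}.$$

For $p<p^*$ there is an infinite honest component, so $\pi(m)\to1$. Let $m$ be the least positive integer with $\pi(m)\ge\pi_0$, and put $r=10m$. If $m=1$, use $\kappa(W)\le n$. Otherwise apply the last bound at $m-1\ge m/2$. In both cases $C'=80/(1-\pi_0)$ suffices. \boxend

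\subsection*{Proof of Lemma~\ref{lem:hop}}
By \eqref{eq:unique}, fix $r=r(p,d)$ for which Lemma~\ref{lem:emulate} applies. Put $R=rL_J$ and $\ell=R^{d+1}$. Take a pipe with $w=4$ and $g=R^d$, so that $N=4u\le L_J$. Lay it in direction $e$ and emulate it at scale $r$, with origin $x$. The boxes of its entry nodes lie in $B(x,R)$, and those of its exit nodes lie in $B(x+\ell e,R)$. The construction has diameter $n^{o(1)}$, so the probabilities below are the same on the torus as in $\Z^d$.

The hop encodes the $2u$ symbols, share by share, into $y\in\F^N$. It transfers each $y_j$ through $B(x,2R)$ to the union of the boxes of the entry nodes of line $j$. A node in several of these boxes splits its share among them uniformly at random. The emulated pipe is then run. Each node adds up its output shares for line $j$, and the result is transferred through $B(x+\ell e,2R)$ to $B(x+\ell e,R)$. Finally the symbols are decoded share by share. The total cost is $O(NR^d+N\ell)=O(u\ell)$ transmissions.

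Since $u\ge(\ln n)^5$, \eqref{eq:unique} shows that $U(z,u)$ holds at every node $z$, except with probability $o(1/n)$. Assume this. Then $B(x,R)$ contains a $u$-large node.

Given two $u$-large nodes of $B(x,R')$, join them by a lattice path $z_0,z_1,\dots$ in that box. Choose a $u$-large node in each $B(z_i,u)$, using the two given nodes at the ends. The nodes chosen for $z_i$ and $z_{i+1}$ lie in $B(z_i,2u)$. They are thus joined by an honest path in $B(z_i,4u)\subseteq B(x,2R')$. This proves the first assertion.

For a given hop, apply Lemma~\ref{lem:pipe} to $W'$. The representatives of the $a_j$ lie in one honest component, of diameter at least $r(N-3)\ge2u$. They are therefore $u$-large, and so are the representatives of the $a_j'$. By the first assertion and Lemma~\ref{lem:transfer}, each $y_j$ can be moved silently from $a$ to the representative of $a_j$. Lemmas~\ref{lem:pipe} and~\ref{lem:emulate} carry it to the representative of $a_j'$, and a last silent transfer brings it to $a'$.

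By \eqref{eq:scales}, the probability that Lemma~\ref{lem:pipe} fails for any of the $2dn^d$ hops is $o(1/n)$. This proves the second assertion. \boxend

\end{document}
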